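\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}

\title{High Gains Can Destabilize Adversarial Area Coverage under Wide Gaussian Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the zero-sum coverage game of Zheng, Pirani and Spinello, in which $M$ ordinary agents run Lloyd's algorithm in a convex planar workspace while $N$ adversaries steer a Gaussian risk field. Their analysis suggests that a large ratio $\gamma$ of ordinary to adversarial gain enforces convergence, and that a wide risk field yields a Nash equilibrium. We show that both conclusions can fail with two ordinary agents. Let $\epsilon$ be half the diameter of the workspace divided by the Gaussian spread $\sigma$. For $\epsilon<1$, every trajectory approaches the equilibrium set when $\gamma$ is \emph{below} $(1-\epsilon^2)^2/(2\epsilon^2)$. The order $\epsilon^{-2}$ is optimal. For every $M\ge2$, $N\ge1$ and sufficiently small $\epsilon$, some workspace has an open set of initial states from which almost every trajectory fails to converge, for each $\gamma\ge C(M,N)\epsilon^{-2}$. For $M=2$ we construct a single smooth, nearly circular workspace that has no pure Nash equilibrium, even a local one, for any sufficiently large $\sigma$. There, almost every trajectory in the entire state space fails to converge once $\gamma$ exceeds a constant multiple of $\sigma^2$.
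\end{abstract}

\section{Introduction}

Teams of mobile sensors are used to monitor regions in which some locations matter more than others. In the standard model, importance is described by a risk density and each agent serves its Voronoi cell. Moving every agent toward the centroid of its cell gives a continuous-time form of Lloyd's algorithm~\cite{lloyd,cortes}, whose equilibria are the centroidal Voronoi tessellations~\cite{du}. Extensions track densities that vary in time independently of the agents~\cite{lee,miah}.

Zheng, Pirani and Spinello~\cite{zheng} let the density react to the agents. In their game it is a sum of Gaussians centered at adversaries, who ascend the coverage cost that the ordinary agents descend. They state a convergence condition $\gamma>\gamma_c$ on the ratio of the two gains. Their $\gamma_c$ depends on the state, and its denominator vanishes at centroidal configurations, so it does not provide a constant threshold. For one agent and one adversary on an interval, they show that the central equilibrium is linearly stable at large $\gamma$. When the Gaussian is wide, it is also a local Nash equilibrium and is stable for every $\gamma$. Their planar simulations suggest the same picture for larger teams.

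The gain ratio has also been studied for general gradient descent--ascent. Under strong time-scale separation, the stable nondegenerate equilibria are the strict local minimax points in which the fast player is the follower~\cite{jin,fiez}. A sufficiently fast, strongly concave maximizer gives convergence to stationarity~\cite{lin}, and lower bounds on the required separation are known~\cite{li,ha}. Other nonconvergent games are constructed in~\cite{letcher,mourrat}. These counterexamples are obtained by designing the payoff. They do not settle the coverage problem, where the model fixes the payoff and the controllers once the team sizes, the spread and a convex set are chosen.

In this work, we determine how far the conclusions of~\cite{zheng} extend when the risk is wide. Write $\epsilon=D/(2\sigma)$, where $D$ is the diameter of the workspace and $\sigma$ is the spread. Our contributions are the following.
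\begin{itemize}
\item For $\epsilon<1$, any convex workspace and any team sizes, we prove that all trajectories approach the equilibrium set if $\gamma<(1-\epsilon^2)^2/(2\epsilon^2)$ (Proposition~\ref{prop:low}).

\item For two ordinary agents, we construct one smooth strictly convex workspace with no pure local Nash equilibrium for any sufficiently large $\sigma$. For $\gamma\ge C\sigma^2$, almost every trajectory makes recurrent excursions from the equilibrium set, of a size bounded below independently of $\sigma$ and $\gamma$ (Proposition~\ref{prop:two}).

\item For every $M\ge2$, $N\ge1$ and sufficiently small $\epsilon$, we construct a workspace in which convergence fails on a set of positive measure for each $\gamma\ge C(M,N)\epsilon^{-2}$ (Proposition~\ref{prop:all}). Thus the order in the first result is optimal, and no condition of the form ``$\gamma$ is large enough'' guarantees convergence, even if the threshold may depend on the instance. One ordinary agent does not suffice for such an example (Remark~\ref{rem:one}).
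\end{itemize}

\section{Problem Formulation}

Let $\Omega\subset\R^2$ be compact and convex, with nonempty interior and diameter $D$. The ordinary agents have positions $P=(p_1,\dots,p_M)\in\Omega^M$ and Voronoi cells $\cV_i\subset\Omega$ of area $|\cV_i|$. The adversaries have positions $S=(s_1,\dots,s_N)\in\Omega^N$. We set
\[
\kappa=\sigma^{-2},\qquad \epsilon^2=\kappa D^2/4,\qquad d_P(q)=\min_i\|q-p_i\|.
\]
The risk generated by one adversary is $\phi(s;q)=\exp(-\kappa\|q-s\|^2/2)$, and the collective risk is $\bar\phi=\sum_j\phi(s_j;\cdot)$. We omit the Gaussian normalization, which affects neither the controllers nor the Nash equilibria. The model is then defined at $\kappa=0$ as well. On $\Omega$, the ratio of the largest to the smallest value of $\bar\phi$ is at most $\Lambda=e^{2\epsilon^2}$.

The payoff of~\cite{zheng} is
\begin{align}
\cH(P,S)=\sum_{j=1}^NF(P,s_j),\qquad F(P,s)=\int_\Omega d_P(q)^2\phi(s;q)\,dq .
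\end{align}
A pair $(P,S)$ is a \emph{local Nash equilibrium} if $P$ locally minimizes $\cH(\cdot,S)$ on $\Omega^M$ and $S$ locally maximizes $\cH(P,\cdot)$ on $\Omega^N$. All strategies in this paper are pure.

\section{Closed-Loop Dynamics and Stationary Points}

\subsection{Descent--Ascent Controls}

Define the masses and centroids
\[
m_i=\int_{\cV_i}\bar\phi\,dq,\qquad c^p_i=\frac1{m_i}\int_{\cV_i}q\bar\phi\,dq,\qquad
c^s(P,s)=\frac1{F}\int_\Omega q\,d_P^2\,\phi\,dq .
\]
After rescaling time so that the adversarial gain is one, the controllers of~\cite{zheng} give
\begin{align}\label{eq:loop}
\dot p_i=\gamma(c_i^p-p_i),\qquad \dot s_j=c^s(P,s_j)-s_j,\qquad \gamma>0.
\end{align}
The first equation is $\dot P=-\gamma G^{-1}\nabla_P\cH$, where $G=\operatorname{diag}(2m_iI_2)$.

The state space $\cX$ consists of the pairs $(P,S)$ with distinct $p_i$. On $\cX$, integrals of smooth functions over the cells are $C^1$ in $P$~\cite{liu,gournay}, so the vector field is $C^1$. In our examples, each Voronoi edge is a chord meeting smooth parts of $\partial\Omega$ transversally. All quantities are then jointly smooth in the state and the parameters.

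We write $\cE\subset\cX$ for the set of equilibria of~\eqref{eq:loop}, which does not depend on $\gamma$. Our first lemma excludes collisions, including asymptotic ones. For the discrete Lloyd iteration with a fixed density, nondegeneracy was proved in~\cite{emelianenko}.

\begin{lemma}\label{lem:sep}
Every solution of~\eqref{eq:loop} in $\cX$ exists for all $t\ge0$ and stays in a compact subset of $\cX$.
\end{lemma}

\begin{proof}
Each player moves toward a point of $\Omega$ and therefore remains in $\Omega$. The cell $\cV_i$ lies on one side of the bisector of $p_i$ and $p_l$. The strip of width $|\cV_i|/(2\Lambda D)$ along that bisector carries at most half of its mass. Hence $c_i^p$ is at distance at least $|\cV_i|/(4\Lambda D)$ from the bisector, and
\begin{align}\label{eq:sep}
\frac{d}{dt}\|p_i-p_l\|\ge\gamma\Big(\frac{|\cV_i|+|\cV_l|}{4\Lambda D}-\|p_i-p_l\|\Big).
\end{align}
For a set $I$ of at least two agents, let $\Sigma_I$ be the sum of their pairwise distances and $A_I$ the total area of their cells. Summing~\eqref{eq:sep} gives $\dot\Sigma_I\ge\gamma(A_I/(4\Lambda D)-\Sigma_I)$.

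We show that $\inf_t\Sigma_I>0$ by downward induction on $|I|$. For $|I|=M$ this follows from $A_I=|\Omega|$. Suppose that $\Sigma_{I\cup\{l\}}\ge r>0$ at all times, for all $l\notin I$. For $i\in I$ we have $\Sigma_{I\cup\{l\}}\le2\Sigma_I+M\|p_l-p_i\|$. Whenever $\Sigma_I\le r/4$, it follows that $\|p_l-p_i\|\ge r/(2M)$. The cells of $I$ then cover the part of $\Omega$ within distance $r/(4M)$ of $p_i$. By convexity, $A_I\ge\min\{1,r/(4MD)\}^2|\Omega|$ at those times. The differential inequality now bounds $\Sigma_I$ away from zero. The case $|I|=2$ proves the lemma.
\end{proof}

In particular, a convergent trajectory has its limit in $\cE$.

\subsection{Equilibria and Convergence at Low Gain}

Every local Nash equilibrium belongs to $\cE$ and satisfies $\cH_{PP}\succeq0$. Indeed, if two ordinary agents coincide, moving one to a nearby unoccupied point lowers $\cH$. Otherwise, any player away from its centroid gains by moving toward it. Centroids are interior points, so the second-order necessary condition applies.

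Let $\Gamma(P,s)$ be the covariance of the probability density $d_P^2\phi/F$. Its variance in any direction is at most $D^2/4$. Differentiation under the integral gives
\begin{align}\label{eq:ds}
\nabla_s\log F=\kappa(c^s-s),\qquad \partial_sc^s=\kappa\Gamma,\qquad 0\preceq\kappa\Gamma\preceq\epsilon^2I_2 .
\end{align}
For a displacement $\xi=(\xi_1,\dots,\xi_M)$ of the ordinary agents,
\begin{align}\label{eq:dP}
\partial_Pc^s[\xi]=-\frac2F\sum_i\int_{\cV_i}(q-c^s)\,\big((q-p_i)\cdot\xi_i\big)\,\phi\,dq .
\end{align}
Testing against a unit vector and applying the Cauchy--Schwarz inequality yields
\begin{align}\label{eq:CS}
\|\partial_Pc^s[\xi]\|^2\le\frac{D^2}{F}\sum_i\|\xi_i\|^2\int_{\cV_i}\phi\,dq .
\end{align}

Assume from now on that $\epsilon<1$. By~\eqref{eq:ds}, $c^s(P,\cdot)$ is a contraction. Denote its fixed point by $b_\kappa(P)$, and put $\Psi_\kappa(P)=\log F(P,b_\kappa(P))$. Since $\nabla_sF=0$ at $s=b_\kappa(P)$,
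\begin{align}
\cE&=\{(P,b_\kappa(P),\dots,b_\kappa(P)):\nabla\Psi_\kappa(P)=0\},\label{eq:E}\\
\nabla^2\Psi_\kappa&=\nabla^2_{PP}\log F+\kappa\,(\partial_Pb_\kappa)^\top(I_2-\kappa\Gamma)\,\partial_Pb_\kappa .\label{eq:schur}
\end{align}

\begin{proposition}\label{prop:low}
Let $M,N\ge1$ and $0<\epsilon<1$. If
\begin{align}\label{eq:low}
\gamma<\frac{(1-\epsilon^2)^2}{2\epsilon^2},
\end{align}
then every solution of~\eqref{eq:loop} satisfies $\dist((P(t),S(t)),\cE)\to0$.
\end{proposition}

\begin{proof}
First let $N=1$. Put $v=c^s-s$ and $J=(\sum_im_i\|c_i^p-p_i\|^2/F)^{1/2}$. By~\eqref{eq:ds} and~\eqref{eq:CS},
\[
\frac d{dt}\log F=-2\gamma J^2+\kappa\|v\|^2,\qquad
\frac12\frac d{dt}\|v\|^2\le-(1-\epsilon^2)\|v\|^2+\gamma DJ\|v\|.
\]
As in two-time-scale analyses such as~\cite{lin}, we combine the cost with the maximizer's tracking error. The function $V=\log F+\kappa\|v\|^2/(1-\epsilon^2)$ satisfies
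\[
\dot V\le-2\gamma J^2+\frac{2\kappa\gamma D}{1-\epsilon^2}J\|v\|-\kappa\|v\|^2 .
\]
This quadratic form in $(J,\|v\|)$ is negative definite exactly when~\eqref{eq:low} holds.

For general $N$, \eqref{eq:ds} gives $\|s_j-s_1\|\le De^{-(1-\epsilon^2)t}$. By Lemma~\ref{lem:sep}, the pair $(P,s_1)$ therefore solves the one-adversary system up to an exponentially decaying error, within a compact set on which $V$ is $C^1$. Evaluating $V$, $J$ and $v$ at $(P,s_1)$, we obtain
\[
\dot V\le-c(J^2+\|v\|^2)+O(e^{-(1-\epsilon^2)t})
\]
for some $c>0$. Thus $J^2+\|v\|^2$ is integrable. It is also uniformly continuous in $t$, so it tends to zero. Every limit point of the trajectory lies in $\cE$.
\end{proof}

\begin{remark}\label{rem:one}
For $M=1$ and $\epsilon\le1/3$, no restriction on $\gamma$ is needed. Let $v_0$ be the total variance of the uniform distribution on $\Omega$. The normalized densities $\phi$ and $\bar\phi$ have total variance in $[v_0/\Lambda,\Lambda v_0]$. Since $\partial_{s_j}c_1^p=\kappa m_1^{-1}\int(q-c_1^p)(q-s_j)^\top\phi(s_j;q)\,dq$, the map $c_1^p$ has Lipschitz constant $L_1=\kappa D\sqrt{\Lambda v_0}$ for the norm $\max_j\|s_j\|$. By~\eqref{eq:CS}, $c^s$ has Lipschitz constant $L_2=D\sqrt{\Lambda/v_0}$ in $p_1$. For two solutions, the differences $\alpha=\|\Delta p_1\|$ and $\beta=\max_j\|\Delta s_j\|$ satisfy, almost everywhere,
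\[
\dot\alpha\le\gamma(L_1\beta-\alpha),\qquad \dot\beta\le L_2\alpha-(1-\epsilon^2)\beta .
\]
As $L_1L_2=4\epsilon^2e^{2\epsilon^2}<1-\epsilon^2$, both decay exponentially for every $\gamma>0$. The set $\cE$ is nonempty by Proposition~\ref{prop:low}, so it is a single globally attracting point. That point is a Nash equilibrium, because $\cH$ is convex in $p_1$ and $\log F$ is concave in $s$.
\end{remark}

\section{Loss of Nash Equilibria and High-Gain Instability}

Both constructions perturb the uniform case $\kappa=0$. Define
\[
E(P)=\int_\Omega d_P^2\,dq,\qquad W(P)=\frac1{E(P)}\int_\Omega\|q-b_0(P)\|^2d_P^2\,dq .
\]
Thus $b_0$ and $W$ are the mean and the total variance of the density $d_P^2/E$, and
\begin{align}\label{eq:expand}
F(P,s)=E(P)\Big(1-\frac\kappa2\big(W(P)+\|b_0(P)-s\|^2\big)\Big)+O(\kappa^2).
\end{align}
We look for a direction in which $E$ is flat while $b_0$ moves. Along such a direction, the last squared norm in~\eqref{eq:expand} rewards the ordinary agents for moving the poorly covered region away from the adversaries, who then follow it.

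\subsection{An Instability Criterion}

The following version of the standard invariant-cone argument is uniform in the gain.

\begin{lemma}\label{lem:cone}
Let $K\ge1$ and $0<\kappa\le1/(4K^4)$. Let $(u,z)\in\R\times\R^{2M-1}$ be smooth local coordinates for $P$, in which~\eqref{eq:loop} reads $\dot u=\gamma f$, $\dot z=\gamma g$, $\dot S=Y$. Suppose that, on a compact convex set $U$ in the coordinates $(u,z,S)$,
\begin{equation}\label{eq:cone}
\begin{gathered}
f_u\ge\kappa/K,\qquad g_z+g_z^\top\preceq-(2/K)I,\qquad\|\nabla Y\|\le K,\\
\|f_z\|,\ \|g_u\|,\ \|f_S\|,\ \|g_S\|\le K\kappa .
\end{gathered}
\end{equation}
Then $U$ contains no local Nash equilibrium. If also $\gamma\kappa\ge50K^4$, the initial states whose trajectories stay in $U$ from some time on form a Lebesgue null set.
\end{lemma}

\begin{proof}
At an equilibrium, $G^{-1}\cH_{PP}$ is similar to $-\partial(f,g)/\partial(u,z)$. We have $\det(-g_z)>0$ and $\|g_z^{-1}\|\le K$. Hence the determinant of this matrix is
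\[
\det(-g_z)\big(-f_u+f_zg_z^{-1}g_u\big)\le\det(-g_z)\big(-\kappa/K+K^3\kappa^2\big)<0,
\]
which excludes $\cH_{PP}\succeq0$.

Next, take two solutions that stay in $U$ for all $t\ge0$. Denote their differences by $\Delta$, and put
\[
Q=|\Delta u|^2-\|\Delta z\|^2-64K^4\|\Delta S\|^2 .
\]
While $Q>0$, we have $\|\Delta z\|\le|\Delta u|$ and $\|\Delta S\|\le|\Delta u|/(8K^2)$. Integrating~\eqref{eq:cone} along the segment between the two states gives
\begin{align*}
\tfrac12\dot Q&\ge\gamma\Big(\frac\kappa K|\Delta u|^2+\frac1K\|\Delta z\|^2-2K\kappa|\Delta u|\|\Delta z\|-\frac{\kappa}{4K}|\Delta u|^2\Big)-24K^3|\Delta u|^2\\
&\ge\Big(\frac{\gamma\kappa}{2K}-24K^3\Big)|\Delta u|^2\ \ge\ Q .
\end{align*}
The second line completes the square in $\|\Delta z\|$ and uses $K^3\kappa^2\le\kappa/(4K)$. Since $U$ is bounded, $Q(0)>0$ is impossible. The closed set of states whose forward orbits lie in $U$ therefore meets each line parallel to the $u$-axis at most once. It is null by Fubini's theorem. Its preimages under the flow at integer times are also null, because these maps are local diffeomorphisms.
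\end{proof}

\subsection{A Workspace without Local Nash Equilibria}

We first construct a noncircular workspace with a two-point centroidal tessellation in every direction. The idea of recovering a boundary from a prescribed family of rotating chords comes from the work of Zindler~\cite{zindler} and from Auerbach's floating bodies~\cite{auerbach}. The conditions imposed on the chords here are different. Put $n=(\cos\theta,\sin\theta)$, $n^\perp=(-\sin\theta,\cos\theta)$, and
\begin{equation}\label{eq:family}
\begin{gathered}
a_0=\frac4{3\pi},\qquad h=\delta\cos3\theta,\qquad a=\sqrt{a_0^2+h^2},\\
P(\theta)=\big((h+a)n,\ (h-a)n\big).
\end{gathered}
\end{equation}
In this subsection, primes denote derivatives with respect to $\theta$.

\begin{lemma}\label{lem:domain}
Let $M=2$. For small $|\delta|$ there is a smooth family of smooth strictly convex workspaces $\Omega_\delta$, with $\Omega_0$ the unit disc, in which the critical points of $E$ with $p_1\ne p_2$ are exactly the configurations $P(\theta)$. At each of them, $\nabla^2E$ is positive semidefinite with kernel spanned by $P'(\theta)$.
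\end{lemma}

\begin{proof}
For a parameter $m$ near $\pi$, set $\mu=m(a-h)/(2a)$ and $\nu=ma_0^2/(2a)$. Then $\mu'=-ma_0^2h'/(2a^3)$ and $\nu'=h\mu'$. Define $y_\pm(\theta)$ by
\begin{align}\label{eq:chord}
\int_{y_-}^{y_+}(y-h')\,dy=\mu',\qquad \int_{y_-}^{y_+}y(y-h')\,dy=\nu .
\end{align}
At $(h,h',m)=(0,0,\pi)$, the pair $y_\pm=\pm1$ is a solution with invertible Jacobian. Thus $y_\pm$ are locally unique smooth functions of $(h,h',m)$. Changing the signs of $h$ and $h'$ replaces $y_\pm$ by $-y_\mp$. Consequently, the closed curve $\zeta(\theta)=hn+y_+n^\perp$ satisfies $\zeta(\theta+\pi)=hn+y_-n^\perp$.

The curve is $C^2$-close to the unit circle, so it bounds a strictly convex set. This set is invariant under rotation by $2\pi/3$, and its centroid is therefore the origin. At $\delta=0$ its area is $\pi(m/\pi)^{2/3}$, whose derivative at $m=\pi$ is $2/3\ne1$. By the implicit function theorem, we can choose a smooth $m=m(\delta)$ for which the area equals $m$. This defines $\Omega_\delta$.

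Let $\cV(\theta)=\{q\in\Omega_\delta:q\cdot n\ge h\}$. Its bounding chord has endpoints $hn+y_\pm n^\perp$, so for continuous $\psi$,
\[
\frac d{d\theta}\int_{\cV(\theta)}\psi\,dq=\int_{y_-}^{y_+}\psi(hn+yn^\perp)(y-h')\,dy .
\]
By~\eqref{eq:chord}, both $|\cV(\theta)|-\mu$ and $\int_{\cV(\theta)}q\,dq-\nu n$ are constant in $\theta$. The sets $\cV(\theta)$ and $\cV(\theta+\pi)$ partition $\Omega_\delta$. Adding the values at these two angles shows that both constants vanish. The centroid of $\cV(\theta)$ is thus $(\nu/\mu)n=(h+a)n$, and that of its complement is $(h-a)n$. Their bisector is $q\cdot n=h$, so $P(\theta)$ is critical.

To exclude other critical points, write a general configuration as $p_{1,2}=(h\pm a)n+ln^\perp$, now with independent coordinates $(\theta,h,a,l)$ and $a>0$. On the disc,
\[
E=\frac\pi2+\pi(h^2+a^2+l^2)-2a\int_{\Omega_0}|q\cdot n-h|\,dq .
\]
A critical point has $l=0$ and $\mathbb E[X-h\mid X>h]=a=\mathbb E[h-X\mid X<h]$, where $X$ has the semicircle density on $[-1,1]$. By strict log-concavity, the first expectation strictly decreases in $h$ and the second strictly increases. Hence $h=0$ and $a=a_0$. The integral above is $4/3+2h^2+O(h^4)$, so the Hessian in $(h,a,l)$ is $2\operatorname{diag}(\pi-4a_0,\pi,\pi)\succ0$.

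By~\eqref{eq:sep}, critical points in $\Omega_\delta$ have $\|p_1-p_2\|$ bounded below. As $\delta\to0$, they can therefore accumulate only at critical points of the disc. For small $\delta$, the Hessian in $(h,a,l)$ stays positive definite on a fixed ball around $(0,a_0,0)$, which leaves at most one critical point for each $\theta$. Finally, $\nabla^2E$ annihilates $P'(\theta)$ and is positive definite on a complementary subspace.
\end{proof}

The cost $E$ is constant along this family, so its curvature is decided by the terms of order $\kappa$ in~\eqref{eq:expand}. Write $b(\theta)=b_0(P(\theta))$ and $W(\theta)=W(P(\theta))$.

\begin{lemma}\label{lem:curv}
For all sufficiently small $\delta>0$, the function $W(\theta)$ has finitely many critical points modulo $2\pi$, and $W''+2\|b'\|^2>0$ for every $\theta$.
\end{lemma}

\begin{proof}
Identify $\R^2$ with $\mathbb C$ and let $\lambda=9\pi^2/16-3=2.55165\ldots$. Appendix~\ref{app:A} derives
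\begin{align}
b&=\delta\big(-\beta_1e^{-2i\theta}+\beta_2e^{4i\theta}\big)+O(\delta^2),\label{eq:b}\\
W&=\mathrm{const}-\delta^2(\beta_3-2\beta_1\beta_2)\cos6\theta+O(\delta^3),\label{eq:W}
\end{align}
where the constant depends only on $\delta$, and
\[
\beta_1=\frac{5\lambda-1}{2(\lambda+1)},\qquad
\beta_2=\frac{5-\lambda}{10(\lambda+1)},\qquad
\beta_3=\frac{6\lambda^2+21\lambda-7}{35(\lambda+1)} .
\]
Both functions are smooth in $(\theta,\delta)$, so these expansions can be differentiated in $\theta$. We have
\[
1.655<\beta_1<1.656,\qquad 0.0689<\beta_2<0.0690,\qquad 0.689<\beta_3<0.690 .
\]
Hence $0.460<\beta_3-2\beta_1\beta_2<0.462$, and all critical points of $W$ are nondegenerate for small $\delta$. Moreover,
\begin{align*}
W''+2\|b'\|^2&\ge\big(8(\beta_1-2\beta_2)^2-36(\beta_3-2\beta_1\beta_2)\big)\delta^2+O(\delta^3)\\
&\ge(18.4-16.7)\delta^2+O(\delta^3)>0.\qedhere
\end{align*}
\end{proof}

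\begin{proposition}\label{prop:two}
Fix a sufficiently small $\delta>0$, and let $\Omega=\Omega_\delta$ and $M=2$. For every $N\ge1$ there are $\sigma_0,C,r>0$ such that the following hold for all $\sigma\ge\sigma_0$.
\begin{itemize}
\item[(a)] The game has no local Nash equilibrium.
\item[(b)] For each $\gamma\ge C\sigma^2$ and almost every initial state in $\cX$,
\begin{align}\label{eq:noconv}
\limsup_{t\to\infty}\dist\big((P(t),S(t)),\cE\big)\ge r .
\end{align}
\end{itemize}
\end{proposition}

\begin{proof}
Let $G_0=\operatorname{diag}(2|\cV_i|I_2)$ at $P(\theta)$. Near the curve of Lemma~\ref{lem:domain}, use coordinates $P=P(\theta)+Z(\theta)z$ with $z\in\R^3$. Here the columns of $Z$ are orthonormal and orthogonal to $P'$ in the inner product $G_0$.

At $\kappa=0$, the field $-G^{-1}\nabla_P\cH$ vanishes on the curve. Its derivative there is $-G_0^{-1}\nabla^2E$, which is $G_0$-self-adjoint, annihilates $P'$, and is negative definite on the range of $Z$. Combining this with~\eqref{eq:expand}, we find $\dot\theta=\gamma f$ and $\dot z=\gamma g$, where
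\begin{subequations}\label{eq:normal}
\begin{align}
f&=\frac{\kappa E}{2P'^\top G_0P'}\big(W'+2b'\cdot(b-\bar s)\big)+O(\|z\|^2+\kappa^2),\\
g&=-A(\theta)z+O(\|z\|^2+\kappa).
\end{align}
\end{subequations}
Here $\bar s=N^{-1}\sum_js_j$ and $A(\theta)\succ0$, and all coefficients are evaluated on the curve. These are Taylor expansions of smooth functions in $(z,\kappa)$, so the remainder bounds also hold after differentiation in $\theta$ or $S$. There is a constant $K_1$ such that, for small $\kappa$, a trajectory that stays in a fixed thin tube around the curve eventually satisfies $\|z\|\le K_1\kappa$. This holds for every $\gamma>0$, since $\frac d{dt}\|z\|\le\gamma(-c\|z\|+O(\kappa))$ in the tube, with $c>0$.

We next locate the equilibria. By~\eqref{eq:sep} and Lemma~\ref{lem:domain}, their $P$-components approach the curve as $\kappa\to0$. The equation $g=0$ gives $z=O(\kappa)$, and~\eqref{eq:E} gives $s_j=b(\theta)+O(\kappa)$. Then $f=0$ gives $W'(\theta)=O(\kappa)$. Thus every point of $\cE$ lies within $o(1)$ of the finite set
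\[
\cE_0=\{(P(\theta_*),b(\theta_*),\dots,b(\theta_*)):W'(\theta_*)=0\}.
\]

At a point of $\cE_0$, the coefficient of $\kappa$ in $f_\theta$ is a positive multiple of $W''+2\|b'\|^2$, which is positive by Lemma~\ref{lem:curv}. For a small fixed $r_1>0$, consider
\[
U(\theta_*)=\big\{|\theta-\theta_*|\le r_1,\ \|z\|\le K_1\kappa,\ \|s_j-b(\theta_*)\|\le r_1\text{ for all }j\big\}.
\]
On these sets, \eqref{eq:normal} shows that $f_\theta/\kappa$ is bounded below by a positive constant, that $g_z=-A+O(\kappa)$, and that $f_z,g_\theta,f_S,g_S$ are $O(\kappa)$. The derivative of the adversaries' field is bounded. Hence~\eqref{eq:cone} holds with $u=\theta$ and a constant $K$ independent of small $\kappa$.

Choose $r$ so small that the closed balls of radius $2r$ around the points of $\cE_0$ are disjoint, lie in the tube, and respect the bounds involving $r_1$. Take $\kappa$ small enough that $\cE$ lies within $r$ of $\cE_0$. A trajectory violating~\eqref{eq:noconv} eventually stays in one of these balls, and hence in one set $U(\theta_*)$. In particular, every equilibrium lies in such a set. Lemma~\ref{lem:cone} proves both claims, with $C=50K^4$.
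\end{proof}

\begin{remark}
Proposition~\ref{prop:low} applies to the same workspace. For large $\sigma$, all trajectories in $\Omega_\delta$ approach $\cE$ at small $\gamma$, and almost none do at large $\gamma$. The transition has the opposite direction to the one found in~\cite{zheng}. Since $r$ does not depend on $\gamma$, raising the gain does not even confine trajectories to a shrinking neighborhood of $\cE$.
\end{remark}

\subsection{Bifurcation Analysis for Any Number of Agents}

For general $M\ge2$ we use the workspaces
\[
\Omega(w,\tau)=\{(x,y):0\le x\le M,\ |y|\le\tau w(x)\},
\]
where $w$ is smooth, positive and concave. Agents aligned on the $x$-axis lose stability as $\tau$ grows, a phenomenon studied for rectangles and uniform risk in~\cite{busch}. We choose $w$ so that this pitchfork is supercritical and its critical mode moves $b_0$. The adversaries then supply a slow feedback on the pitchfork, as the recovery variable does in FitzHugh's oscillator~\cite{fitzhugh}.

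Suppose that $\nabla^2E$ has kernel $\R\xi$ at a critical point $P^0$. The \emph{reduced cost} is $\rho(u)=E(P^0+u\xi+z(u))$, where $z(u)\perp\xi$ is the small solution of $\nabla E\in\R\xi$.

\begin{lemma}\label{lem:pitch}
For every $M\ge2$ there are a profile $w$, a number $\tau_0>0$, and a configuration $P^0$ on the $x$-axis that is critical for $E$ for every $\tau$, such that at $\tau=\tau_0$:
\begin{itemize}
\item[(i)] $\nabla^2E\succeq0$, its kernel is spanned by a vertical displacement $\xi$, and $\partial_\tau\nabla^2E[\xi,\xi]<0$;
\item[(ii)] $\partial_Pb_0[\xi]\ne0$;
\item[(iii)] $\rho^{(4)}(0)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $p_i=(x_i,0)$ in increasing order, put $\ell_i=x_{i+1}-x_i$ and $e_i=(x_i+x_{i+1})/2$ for $1\le i<M$. Let $e_0=0$, $e_M=M$, $I_i=[e_{i-1},e_i]$ and $\mu_i=\int_{I_i}w$. For displacements $(\alpha_i,\xi_i)$, the Hessian of $E$ (Appendix~\ref{app:B}) is
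\begin{equation}\label{eq:hess}
\begin{split}
&\tau\Big[4\sum_i\mu_i\alpha_i^2-\sum_{i<M}\ell_iw(e_i)(\alpha_i+\alpha_{i+1})^2\Big]\\
&\qquad+4\tau\Big[\sum_i\mu_i\xi_i^2-\frac{\tau^2}3\sum_{i<M}\frac{w(e_i)^3}{\ell_i}(\xi_{i+1}-\xi_i)^2\Big].
\end{split}
\end{equation}
For $w=1$, the configuration $x_i=i-\frac12$ is critical. The first bracket is then $2\alpha_1^2+2\alpha_M^2+\sum_{i<M}(\alpha_{i+1}-\alpha_i)^2$, which is positive definite. Take $w=1-cx^2$ with small $c>0$. The implicit function theorem gives a nearby aligned critical point $P^0$ with positive definite first bracket. It does not depend on $\tau$.

There is a unique $\tau_0>0$ at which the second bracket is positive semidefinite and singular. Its matrix is tridiagonal with nonzero off-diagonal entries, so its kernel is spanned by one vector $\xi$, and $\xi_1\ne0$. The first row also gives $\xi_2\ne\xi_1$. Differentiating~\eqref{eq:hess} in $\tau$ completes (i).

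Call a smooth perturbation $\tilde w$ \emph{admissible} if
\[
\tilde w(e_i)=\tilde w'(e_i)=0\quad(1\le i<M),\qquad
\int_{I_i}\tilde w=\int_{I_i}x\tilde w=0\quad(1\le i\le M).
\]
Appendix~\ref{app:B} shows that adding $\tilde w$ to $w$ preserves the derivatives of $E$ at $P^0$ of orders one to three. It therefore preserves $P^0$, $\tau_0$, $\xi$ and (i). The same appendix shows that $\rho^{(4)}(0)$ changes by
\begin{align}\label{eq:quartic}
-4\tau_0^5\sum_{i<M}\frac{(\xi_{i+1}-\xi_i)^4}{\ell_i^3}\,w(e_i)^4\,\tilde w''(e_i).
\end{align}

By~\eqref{eq:dP}, the vertical component of $\partial_Pb_0[\xi]$ is
\[
-\frac{4\tau_0^3}{3E}\sum_i\xi_i\int_{I_i}w^3 .
\]
Since $w^2$ is not affine on $I_1$, there is an admissible $\tilde w$ supported inside $I_1$ with $\int w^2\tilde w\ne0$. Adding a small multiple of it if necessary, we obtain (ii) while keeping $w>0$ and $w''<0$ on $[0,M]$.

Finally, let $\chi\ge0$ be a smooth compactly supported function with $\chi(0)=1$. Solve $\tilde w_k''=-k\chi(k^2(x-e_1))$ with zero value and slope at $e_1$. Then $\|\tilde w_k\|_{C^1}=O(1/k)$. Admissibility is a finite list of independent linear conditions that are continuous in $C^1$. We can enforce it by subtracting fixed smooth functions with coefficients $O(1/k)$. The corrected perturbation tends to zero uniformly and satisfies $\tilde w_k''\le O(1/k)$ and $\tilde w_k''(e_1)=-k+O(1/k)$. For large $k$ it preserves positivity, concavity and (ii), while~\eqref{eq:quartic} tends to $+\infty$. This proves (iii).
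\end{proof}

\begin{proposition}\label{prop:all}
For every $M\ge2$ and $N\ge1$ there are $C,\epsilon_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0]$ there are a convex workspace, a spread $\sigma$ with $D/(2\sigma)=\epsilon$, a nonempty open set $\mathcal O\subset\cX$, and $r>0$ such that, for each $\gamma\ge C\epsilon^{-2}$, almost every trajectory starting in $\mathcal O$ satisfies~\eqref{eq:noconv}.
\end{proposition}

\begin{proof}
Take the data of Lemma~\ref{lem:pitch}. The function $\Psi_\kappa$ for $\Omega(w,\tau)$ is smooth in $(P,\kappa,\tau)$ near $(P^0,0,\tau_0)$, and $\Psi_0=\log E$. Write $P=P^0+u\xi+z$ with $z\perp\xi$, and eliminate $z$ by solving $\nabla\Psi_\kappa\in\R\xi$. In a fixed neighborhood $\mathcal N$ of $P^0$, the critical points of $\Psi_\kappa$ correspond to those of the resulting function $\psi(u;\kappa,\tau)$.

Reflection in the $x$-axis shows that $\psi$ is even in $u$. At $(0;0,\tau_0)$, Lemma~\ref{lem:pitch} gives $\psi_{uu}=0$, $\psi_{uu\tau}<0$ and $\psi_{uuuu}>0$. We can therefore choose $\tau=\tau(\kappa)\to\tau_0$ smoothly so that $\psi_{uu}(0;\kappa,\tau(\kappa))=0$. The first three $u$-derivatives then vanish at zero, and the fourth is positive on a fixed interval. After shrinking $\mathcal N$, it follows that for all small $\kappa\ge0$ the function $\Psi_\kappa$ has exactly one critical point $P_\kappa$ in $\mathcal N$. This point is a strict local minimum, and $\nabla^2\Psi_\kappa(P_\kappa)$ has a null vector $\xi_\kappa\to\xi$.

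At the corresponding equilibrium, \eqref{eq:schur} and property (ii) give
\[
\cH_{PP}[\xi_\kappa,\xi_\kappa]\le-NF\kappa(1-\epsilon^2)\|\partial_Pb_\kappa[\xi_\kappa]\|^2\le-c\kappa ,
\]
where $c$ denotes positive constants independent of small $\kappa$. Thus the $G$-self-adjoint matrix $-G^{-1}\cH_{PP}$ has an eigenvalue at least $c\kappa$. By (i) and continuity, its other eigenvalues are at most $-c$.

Now take coordinates $(u,z)$ along a $G$-orthonormal eigenbasis, with $u$ along the unstable direction. These coordinates are uniformly equivalent to the Euclidean ones. At the equilibrium, $f_z$ and $g_u$ vanish and $\nabla Y$ is bounded. Also $f_S,g_S=O(\kappa)$, because the centroids do not depend on $S$ when $\kappa=0$. Hence~\eqref{eq:cone} holds strictly there, with $K$ independent of $\kappa$. By continuity it holds on a closed ball $U$ around the equilibrium. The ball depends on $\kappa$ but not on $\gamma$.

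It remains to keep trajectories away from all other equilibria. Let $E^0$ denote $E$ at $\tau=\tau_0$. Since $P^0$ is a strict local minimum and an isolated critical point of $E^0$, it has a small open sublevel neighborhood $T$ with $\overline T\subset\mathcal N$ and $\nabla E^0\ne0$ on $\partial T$. At $\kappa=0$ we have $\nabla E^0\cdot G^{-1}\nabla_P\cH>0$ on $\partial T$. By compactness this persists for small $\kappa$, uniformly in $S$. Thus $T\times\Omega^N$ is forward invariant for every $\gamma>0$.

Set $\mathcal O=T\times(\operatorname{int}\Omega)^N$. All other equilibria are at positive distance from $\mathcal O$. For small $r$, a trajectory from $\mathcal O$ that violates~\eqref{eq:noconv} must therefore eventually stay in $U$. By Lemma~\ref{lem:cone}, such trajectories start in a null set when $\gamma\kappa\ge50K^4$. Finally, the diameter is continuous in $\kappa$ and has a positive limit. Hence $\epsilon=D\sqrt\kappa/2$ takes all sufficiently small positive values, and $\kappa$ is comparable to $\epsilon^2$.
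\end{proof}

\begin{remark}
Let $\gamma^*(M,N,\epsilon)$ be the infimum of the gain ratios for which some instance with these parameters has a trajectory that does not approach $\cE$. For $M\ge2$ and $\epsilon\le\epsilon_0(M,N)$, Propositions~\ref{prop:low} and~\ref{prop:all} give
\[
\frac{(1-\epsilon^2)^2}{2\epsilon^2}\le\gamma^*(M,N,\epsilon)\le\frac{C(M,N)}{\epsilon^2}.
\]
In contrast, $\gamma^*(1,N,\epsilon)=\infty$ for $\epsilon\le1/3$ by Remark~\ref{rem:one}.
\end{remark}

\section{Conclusion}

Under sufficiently wide Gaussian risk, one ordinary agent converges to a Nash equilibrium at every gain. For any fixed number $M\ge2$ of agents, the gain ratio up to which convergence to the equilibrium set is guaranteed has order $\epsilon^{-2}$, and some workspaces defeat every ratio above a constant multiple of that value. With two agents, one nearly circular workspace has no local Nash equilibrium at any sufficiently large spread. We have not determined the best constant, its dependence on $M$, or the structure of the nonstationary attractors. For $\epsilon\ge1$, we also leave open whether a single instance can be nonconvergent at every gain ratio. Proposition~\ref{prop:low} excludes this for $\epsilon<1$.

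\appendix
\section*{Appendix}

\section{Expansion of the Mean and Variance}\label{app:A}

We derive~\eqref{eq:b} and~\eqref{eq:W}. We use $a_0^{-2}=\lambda+3$ and $\pi=\frac43a_0(\lambda+3)$, and write $B$ for the unit disc.

Linearizing~\eqref{eq:chord} at $m=\pi$ gives
\[
y_\pm=\pm1+\Big(1-\frac{\pi}{4a_0}\Big)h'+O(\delta^2)=\pm1+\lambda\delta\sin3\theta+O(\delta^2).
\]
This perturbation does not change the area to first order. Hence $m(\delta)=\pi+O(\delta^2)$, and the same expansion holds for $\Omega_\delta$. The point $\zeta(\theta)$ has polar angle $\varphi=\theta+\pi/2+O(\delta)$, so the radial function of $\Omega_\delta$ is
\[
\varrho(\varphi)=1+\lambda\delta\cos3\varphi+O(\delta^2).
\]
Along the family~\eqref{eq:family},
\[
d_P^2=\|q-hn\|^2+a^2-2a|q\cdot n-h| .
\]
On the unit circle this equals $1+a_0^2-2a_0|\cos(\varphi-\theta)|+O(\delta)$. We will use
\begin{align}\label{eq:fourier}
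\int_0^{2\pi}|\cos\varphi|\cos k\varphi\,d\varphi=\frac43,\ -\frac4{15},\ \frac4{35}\qquad\text{for }k=2,4,6 .
\end{align}
The cost is independent of $\theta$ and equals
\[
E=\frac\pi2-\pi a_0^2+O(\delta)=\frac{2a_0}3(\lambda+1)+O(\delta).
\]
We split each integral over $\Omega_\delta$ into an integral over $B$ and a signed integral over the shell between the radii $1$ and $\varrho(\varphi)$.

For $Eb=\int q\,d_P^2\,dq$, the contribution of $B$ up to $O(\delta^2)$ is
\[
\Big(-\frac\pi2+\frac{8a_0}3\Big)hn=-\delta a_0\frac{\lambda-1}3\big(e^{-2i\theta}+e^{4i\theta}\big).
\]
By~\eqref{eq:fourier}, the contribution of the shell to the same order is
\[
-2a_0\lambda\delta\int_0^{2\pi}e^{i\varphi}|\cos(\varphi-\theta)|\cos3\varphi\,d\varphi
=-\delta a_0\lambda\Big(\frac43e^{-2i\theta}-\frac4{15}e^{4i\theta}\Big).
\]
Adding these and dividing by $E$ gives~\eqref{eq:b}.

Next, $W=1+L/E-\|b\|^2$, where $L=\int_{\Omega_\delta}(\|q\|^2-1)d_P^2\,dq$. On the disc,
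\[
\int_B(\|q\|^2-1)\,dq=-\frac\pi2,\qquad
\int_B(\|q\|^2-1)|q\cdot n-h|\,dq=-\frac8{15}-\frac43h^2+O(h^4).
\]
Since $a=a_0+h^2/(2a_0)+O(h^4)$, the contribution of $B$ to $L$ is a constant plus
\[
\Big(-\pi+\frac8{15a_0}+\frac{8a_0}3\Big)h^2+O(\delta^4)=-\frac{4a_0}{15}(3\lambda-1)h^2+O(\delta^4).
\]
The factor $\|q\|^2-1$ vanishes on the unit circle, so only the first-order term of $\varrho$ is needed for the shell. Its contribution is
\[
\lambda^2\delta^2\int_0^{2\pi}\cos^23\varphi\,\big(1+a_0^2-2a_0|\cos(\varphi-\theta)|\big)\,d\varphi+O(\delta^3).
\]
Using~\eqref{eq:fourier} once more, we obtain
\[
L=\mathrm{const}-a_0\delta^2\Big(\frac{2(3\lambda-1)}{15}+\frac{4\lambda^2}{35}\Big)\cos6\theta+O(\delta^3).
\]
Thus $L/E=\mathrm{const}-\beta_3\delta^2\cos6\theta+O(\delta^3)$. Equation~\eqref{eq:b} gives $\|b\|^2=\mathrm{const}-2\beta_1\beta_2\delta^2\cos6\theta+O(\delta^3)$, and~\eqref{eq:W} follows.

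\section{Derivatives of the Cost at an Aligned Configuration}\label{app:B}

Near an aligned configuration, the bisectors of consecutive agents do not meet in the workspace. For $p_i=(x_i,y_i)$, put
\[
\ell_i=x_{i+1}-x_i,\qquad \vartheta_i=\frac{y_{i+1}-y_i}{\ell_i},\qquad \eta_i=\frac{\|p_{i+1}\|^2-\|p_i\|^2}{2\ell_i}.
\]
Then $\|q-p_i\|^2-\|q-p_{i+1}\|^2=2\ell_i(x+\vartheta_iy-\eta_i)$. Telescoping gives
\begin{equation}\label{eq:tele}
\begin{gathered}
E=\int_\Omega\|q-p_1\|^2dq-2\sum_{i<M}\ell_iR(\eta_i,\vartheta_i),\\
R(\eta,\vartheta)=\int_\Omega\max\{x+\vartheta y-\eta,0\}\,dq .
\end{gathered}
\end{equation}
Write $\omega=\tau w$. Differentiating twice at an aligned configuration, in the direction $(\alpha_i,\xi_i)$, yields
\[
2\sum_i|\cV_i|(\alpha_i^2+\xi_i^2)-\sum_{i<M}\frac2{\ell_i}\int_{-\omega(e_i)}^{\omega(e_i)}\Big(\frac{\ell_i}2(\alpha_i+\alpha_{i+1})+y(\xi_i-\xi_{i+1})\Big)^2dy,
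\]
which is~\eqref{eq:hess}.

The value and gradient of $R$ at $(e_i,0)$ depend only on the areas and first moments of the cells. The same is true of the derivatives of the first integral in~\eqref{eq:tele}. Furthermore,
\[
\nabla^2R=\int_{y_-}^{y_+}\begin{bmatrix}1&-y\\-y&y^2\end{bmatrix}dy,\qquad y_\pm=\pm\omega(\eta-\vartheta y_\pm).
\]
The second and third derivatives of $R$ at $(e_i,0)$ are therefore determined by $\omega(e_i)$ and $\omega'(e_i)$. Admissible perturbations thus preserve the derivatives of $E$ of orders one to three.

At $\vartheta=0$, implicit differentiation gives $\partial_\vartheta y_+=-\omega\omega'$ and $\partial^2_\vartheta y_+=\omega^2\omega''+2\omega\omega'^2$. Since $y_-(\vartheta)=-y_+(-\vartheta)$ and $R_{\vartheta\vartheta}=(y_+^3-y_-^3)/3$,
\[
\partial_\vartheta^4R(e_i,0)=\big(2\omega^4\omega''+8\omega^3\omega'^2\big)(e_i).
\]
Along $P^0+u\xi$, the numbers $\ell_i$ are constant, $\vartheta_i=u(\xi_{i+1}-\xi_i)/\ell_i$, and $\eta_i=e_i+O(u^2)$. Hence $\partial_\vartheta^4R$ is the only fourth derivative of $R$ that enters $\nabla^4E[\xi,\xi,\xi,\xi]$. An admissible perturbation changes this quantity by exactly~\eqref{eq:quartic}. Finally,
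\[
\rho^{(4)}(0)=\nabla^4E[\xi,\xi,\xi,\xi]-3\,v^\top\big(\nabla^2E|_{\xi^\perp}\big)^{-1}v,\qquad v=\nabla^3E[\xi,\xi,\cdot]\big|_{\xi^\perp},
\]
and the last term is unchanged.

\end{document}
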